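# Tight Worst-Case Ratios for the Capacitated Clique Cover Bound of the Knapsack Problem with Conflict Graph

Claude

*Autonomous unpublished manuscript*

**Abstract**

The capacitated clique cover bound of Bettinelli, Cacchiani and Malaguti replaces a Knapsack Problem with Conflict Graph by a fractional knapsack whose items are cliques. We determine how much is lost with respect to the clique LP relaxation when the cover, with real clique weights, is chosen optimally. For a given capacity and cliques of size at most $\omega$, the worst-case ratio is exactly $1/(1-(1-1/\omega)^\omega)$, which is less than $e/(e-1)$. We then ask whether one cover can serve all capacities. On every graph, some cover is within a factor $e$ of the LP bound for all capacities simultaneously. This factor cannot be improved, even on perfect graphs with unit profits, and even if profits and weights are split arbitrarily among cliques and the resulting multiple-choice problem is solved exactly.

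**Keywords:** Knapsack Problem, Conflict Graph, Clique Cover, Worst-Case Analysis, Branch-and-Bound.

## 1 Introduction

The *Knapsack Problem with Conflict Graph* (KPCG) asks for a most profitable stable set that fits in a knapsack.

Formally, an instance consists of a graph $G=(V,E)$ on the items $V=\{1,\dots,n\}$, profits $p_j>0$, weights $w_j>0$ and a capacity $c>0$. The optimal value $z^*$ is the largest profit of a stable set of weight at most $c$. We put $s_j=w_j/p_j$ and number the items so that
$$s_1\le s_2\le\dots\le s_n .$$
Since the capacity will vary, we assume $w_j\le c$ only where stated. We write $a^+=\max\{a,0\}$.

Bettinelli, Cacchiani and Malaguti [1] bound $z^*$ by covering the profits with weighted cliques and letting each clique consume capacity at the rate of its most efficient item. They show that the best such bound dominates both the fractional knapsack bound and the uncapacitated clique cover bound. They do not compare it with the LP that contains the capacity and the clique constraints together. Moreover, their procedure uses $c$ only to decide when to stop, so it implicitly builds one cover for all capacities. This suggests two questions. How much does the rule for charging capacity lose? How much more is lost when the cover is independent of the capacity?

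In this paper we answer both questions exactly (Table 1). The last row of the table refers to a larger family of relaxations, defined in Section 2.2. The charging rule of [1] costs a factor $e/(e-1)$ for a given capacity. Among the relaxations of this family that are independent of the capacity, it is worst-case optimal.

| Relaxation | Chosen for the given capacity | The same for all capacities |
|---|---|---|
| Partition into cliques | unbounded | unbounded |
| Capacitated clique cover | $e/(e-1)$ | $e$ |
| Arbitrary clique decomposition | $1$ | $e$ |

*Table 1: Worst-case ratio between the best relaxation of each type and the clique LP bound.*

These guarantees concern optimally chosen covers. On general graphs they do not hold for the greedy heuristic of [1].

Section 1.1 discusses earlier work and Section 1.2 gives the LP model. Sections 2.1 and 2.2 treat a given capacity and all capacities, respectively, and Section 2.3 compares related bounds. Section 3 draws the algorithmic consequences.

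### 1.1 Literature review

The KPCG goes back to Yamada et al. [14]. The bound of [1] extends the weighted clique cover bound of Held et al. [10] for stable sets. An earlier clique-based bound is due to Yamasaki et al. [15]. Coniglio et al. [4] obtained a faster exact algorithm, whose bounds come from the Multiple-Choice Knapsack Problem defined by a partition into cliques. Montemanni and Smith [12] give a recent computational comparison.

Approximation algorithms for special graph classes are given by Pferschy and Schauer [13] and by Doron-Arad and Shachnai [6]. Closest in spirit to our study, Ciccarelli et al. [3] compare the worst-case strength of the bounds used for the edge-weighted clique problem. We know of no earlier worst-case guarantee for the bound of [1].

The constant $e$ is familiar from randomized doubling: see Chrobak et al. [2] for online bidding, Lin et al. [11] for incremental approximation, and Epstein and Levin [7] for max-coloring. From this line of work we borrow the density $du/u$ in the proof of Theorem 3 and the geometric scales in the proof of Theorem 4. The new difficulty is that a dual solution of the LP covers only a fraction of each profit. Repairing this costs a factor $e/(e-1)$ on its own, yet we show that it adds nothing to the factor $e$. The expression $1-(1-1/\omega)^\omega$ comes from the arithmetic-geometric mean inequality, as in the MAX SAT analysis of Goemans and Williamson [8].

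### 1.2 LP model

Let $\mathcal C$ be a family of nonempty cliques that contains all singletons and is closed under taking nonempty subsets. It may consist of all cliques, or only of the subsets of those generated by a heuristic. Let $\omega$ be the largest size of a member of $\mathcal C$. The *clique LP bound* is
$$L(c)=\max\{px:\ wx\le c,\ x\in Q\},\qquad Q=\Big\{x\ge0:\ \sum_{j\in K}x_j\le1\ \ (K\in\mathcal C)\Big\}.$$
The function $L$ is concave and nondecreasing. By LP duality,
$$L(c)=\min_{\lambda\ge0}\{\lambda c+g(\lambda)\},\tag{1}$$
where
$$g(\lambda)=\min\Big\{\sum_{K\in\mathcal C}y_K:\ y\ge0,\ \sum_{K\ni j}y_K\ge p_j(1-\lambda s_j)^+\ \ (j\in V)\Big\}.\tag{2}$$

## 2 The capacitated clique cover bound

We first recall the definition from [1]. For a clique $K$ let $s_K=\min_{j\in K}s_j$. Take cliques $K_r\in\mathcal C$ with real weights $\Pi_r>0$ and *loads* $0<W_r\le\Pi_r s_{K_r}$. Item $j$ is *fully covered* if $\sum_{r:j\in K_r}\Pi_r\ge p_j$. The family is feasible if all items are fully covered, or if
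$$\sum_rW_r=c\quad\text{and}\quad \frac{W_r}{\Pi_r}\le s_j\ \text{ for every $r$ and every $j$ not fully covered.}\tag{3}$$
The *minimum weight capacitated clique cover bound* $B(c)$ is the least value of $\sum_r\Pi_r$ over all feasible families.

A different description is more convenient. A *cover* is a vector $\Pi\in\mathbb R_+^{\mathcal C}$ with $\sum_{K\ni j}\Pi_K\ge p_j$ for all $j$. Let $U_\Pi(c)$ be the value of the fractional knapsack of capacity $c$ that has an item of profit $\Pi_K$ and weight $\Pi_Ks_K$ for each $K$. By duality,
$$U_\Pi(c)=\min_{\lambda\ge0}\{\lambda c+\Gamma_\Pi(\lambda)\},\qquad \Gamma_\Pi(\lambda)=\sum_K\Pi_K(1-\lambda s_K)^+ ,\tag{4}$$
and the minimum is attained in $\{0,1/s_1,\dots,1/s_n\}$. Truncating the entries of a cover at $\max_jp_j$ gives a cover and does not increase $\Gamma_\Pi$. We may therefore work in the compact convex set $X$ of covers with entries at most $\max_jp_j$.

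Let $P_i(\Pi)$ be the total weight of the cliques that meet $\{1,\dots,i\}$. With $\delta_i=(1-\lambda s_i)^+$ and $\delta_{n+1}=0$, summation by parts gives
$$\Gamma_\Pi(\lambda)=\sum_{i=1}^nP_i(\Pi)\,(\delta_i-\delta_{i+1}),\tag{5}$$
where every difference $\delta_i-\delta_{i+1}$ is nonnegative.

**Lemma 1.** $L(c)\le B(c)=\min_{\Pi}U_\Pi(c)$, *where $\Pi$ ranges over all covers.*

*Proof.* Given a cover, pack its cliques by nondecreasing $s_K$, with loads $\Pi_Ks_K$, until they are exhausted or the load reaches $c$. The last clique may be packed fractionally. The packed weight is $U_\Pi(c)$. An item $j$ that is not fully covered lies in a clique $K$ that was not entirely packed. Then $s_j\ge s_K$, and (3) holds. Hence $B(c)\le U_\Pi(c)$.

Conversely, take a feasible family. If it covers all items fully, it is a cover, and $\lambda=0$ in (4) gives $U_\Pi(c)\le\sum_r\Pi_r$. Otherwise, let $\lambda$ be the largest value of $1/s_j$ over the items not fully covered. Complete the family to a cover $\Pi$ by singletons of these items, which contribute nothing to $\Gamma_\Pi(\lambda)$. Clique $K_r$ contributes at most $(\Pi_r-\lambda W_r)^+=\Pi_r-\lambda W_r$. So again $U_\Pi(c)\le\sum_r\Pi_r$.

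Finally, $y_K=\Pi_K(1-\lambda s_K)^+$ is feasible in (2). Thus $g\le\Gamma_\Pi$ and $L\le U_\Pi$. □

### 2.1 A given capacity

Define
$$\kappa_\omega=\frac1{1-(1-1/\omega)^\omega}.$$
We have $\kappa_2=4/3$ and $\kappa_3=27/19$, and $\kappa_\omega$ increases to $e/(e-1)\approx1.582$.

**Theorem 2.** *Every instance satisfies $L(c)\le B(c)\le\kappa_\omega L(c)$. For each $\omega\ge2$ the factor $\kappa_\omega$ is best possible, even if $G$ is a disjoint union of cliques of size $\omega$, $\mathcal C$ contains all cliques, and $w_j\le c$ for all $j$.*

The idea is to cut each clique of an optimal dual solution into a chain of subcliques, and to evaluate (4) at a multiplier larger than the optimal one in (1).

#### Proof of Theorem 2

Write $\kappa=\kappa_\omega$ and $\theta=1-1/\kappa=(1-1/\omega)^\omega$.

*Upper bound.* Let $\lambda$ attain (1), let $y$ attain (2), and put $A=\{j:\lambda s_j<1\}$. By intersecting cliques with $A$, we may assume that $y$ is supported on subsets of $A$.

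Consider $K=\{j_1<\dots<j_k\}$ in the support of $y$. Set $a_0=0$ and $a_i=1/(1-\lambda s_{j_i})$, so that $1\le a_1\le\dots\le a_k$. For $i=1,\dots,k$, add weight $y_K(a_i-a_{i-1})$ to the clique $\{j_i,\dots,j_k\}$. Each $j\in K$ thereby receives $y_K/(1-\lambda s_j)$. By (2), doing this for all $K$ fully covers $A$. We cover the other items by singletons and obtain a cover $\Pi$.

These singletons contribute nothing to $\Gamma_\Pi(\kappa\lambda)$. For the chain obtained from $K$, note that
$$1-\kappa\lambda s_{j_i}=\kappa\,(1/a_i-\theta).$$
This quantity is nonincreasing in $i$. If it is never positive, the chain contributes nothing. Otherwise let $t\le\omega$ be the last index at which it is positive. The contribution of the chain is
$$\kappa y_K\sum_{i=1}^t(a_i-a_{i-1})\Big(\frac1{a_i}-\theta\Big)=\kappa y_K\Big[t-\Big(\sum_{i=2}^t\frac{a_{i-1}}{a_i}+\theta a_t\Big)\Big].$$
The $t$ numbers in the inner parentheses on the right have product $\theta a_1\ge\theta\ge(1-1/t)^t$. By the arithmetic-geometric mean inequality, their sum is at least $t-1$. The chain therefore contributes at most $\kappa y_K$, and
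$$B(c)\le\kappa\lambda c+\Gamma_\Pi(\kappa\lambda)\le\kappa\,(\lambda c+g(\lambda))=\kappa L(c).$$

*Tightness.* Let $q=\omega/(\omega-1)$ and $0<\eta<1$. Take $N$ disjoint copies of a clique whose items have
$$p_i=q^{i-1},\qquad w_i=p_i-(1-\eta)\qquad(i=1,\dots,\omega).$$
The ratios $s_i=1-(1-\eta)/p_i$ are increasing. With $p_0=0$, put
$$\gamma=\sum_{i=1}^\omega(p_i-p_{i-1})s_i=p_\omega-(1-\eta)(1+1/q),\qquad c=N\gamma .$$
Since $\gamma>0$, every item fits when $N$ is large.

Apply (5) within one copy. Any cover has $P_i\ge p_i$ there, so the copy contributes at least $\sum_i(p_i-p_{i-1})\delta_i\ge p_\omega-\lambda\gamma$ to $\Gamma_\Pi(\lambda)$. Hence $B(c)\ge Np_\omega$. On the other hand, $g(1)=N(1-\eta)$, so
$$L(c)\le c+N(1-\eta)=Np_\omega\big(1-(1-\eta)\theta\big).$$
Letting $\eta\to0$ completes the proof. □

### 2.2 All capacities

The cover just constructed depends on $c$ through $\lambda$. We now require the cover to be chosen before $c$ is known.

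**Theorem 3.** *For all $G$, $\mathcal C$, $p$ and $w$ there is a cover $\Pi$ such that*
$$L(c)\le U_\Pi(c)\le e\,L\Big(\frac c{e-1}\Big)\le e\,L(c)\qquad\text{for every }c>0 .$$

We prove a matching lower bound for a larger family of relaxations. A *clique decomposition* is a finite list of cliques $K_r$, possibly with repetitions, together with a *piece* $(p_{rj},w_{rj})\ge0$ for each $j\in K_r$, such that
$$\sum_rp_{rj}\ge p_j,\qquad\sum_rw_{rj}\le w_j\qquad(j\in V).$$
Its value $D(c)$ is the largest profit obtainable by selecting at most one piece for each $r$, with total weight at most $c$. This is the integer optimum of a Multiple-Choice Knapsack Problem. Selecting all pieces of the items of a feasible solution shows that $D(c)\ge z^*$.

A partition into cliques, as used in [4], is a decomposition in which no item is split. A cover also defines a decomposition, with
$$p_{Kj}=\frac{p_j\,\Pi_K}{\sum_{J\ni j}\Pi_J}\le\Pi_K,\qquad w_{Kj}=s_jp_{Kj}.$$
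Here $p_{Kj}-\lambda w_{Kj}\le\Pi_K(1-\lambda s_K)^+$ for all $\lambda\ge0$, so $D(c)\le U_\Pi(c)$.

**Theorem 4.** *Let $1\le\rho<e$. There are a comparability graph, unit profits and integer weights with the following property, where $\mathcal C$ contains all cliques. Every clique decomposition satisfies $D(c)>\rho L(c)$ for some integer capacity $c$. In particular, every cover satisfies $U_\Pi(c)>\rho L(c)$ for some $c$.*

#### Proof of Theorem 3

Throughout this proof, $\kappa=e/(e-1)$. We need the following inequality.

**Lemma 5.** *Let $a:(0,1]\to[0,\infty)$ be nondecreasing, and suppose that $H=\int_0^1(1-\kappa a(u))^+du$ is positive. Then*
$$\int_{H/e}^1(1-a(u))^+\,\frac{du}u\ \ge\ 1 .$$

*Proof.* Let $\psi=(1-\kappa a)^+$ and $b=\sup\{u:\psi(u)>0\}$. Since $\psi\le1$, the number $\beta=b/H$ is at least 1. For the same reason, the integral of $\psi$ over $I=(H/e,b)$ is at least $H-H/e$. The mean of $\psi$ on $I$ is thus at least $(e-1)/(e\beta-1)$.

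On $I$ we have $1-a=(1+(e-1)\psi)/e>0$. So the mean of $1-a$ on $I$ is at least
$$\frac1e\Big(1+\frac{(e-1)^2}{e\beta-1}\Big)=\frac{\beta+e-2}{e\beta-1}.$$
Both $1-a(u)$ and $1/u$ are nonincreasing. By Chebyshev's integral inequality, the mean of their product is at least the product of their means. Hence
$$\int_I(1-a(u))\frac{du}u\ \ge\ \frac{\beta+e-2}{e\beta-1}\,(1+\ln\beta).\tag{6}$$
Finally, for $\beta\ge1$,
$$\ln\beta\ \ge\ \frac{2(\beta-1)}{\beta+1}\ \ge\ \frac{(e-1)(\beta-1)}{\beta+e-2}.$$
The first inequality is standard, and the second reduces to $(3-e)(\beta-1)^2\ge0$. Therefore $1+\ln\beta\ge(e\beta-1)/(\beta+e-2)$, and the right side of (6) is at least 1. □

We now prove the theorem. It suffices to find a cover with
$$\Gamma_\Pi(\kappa\lambda)\le e\,g(\lambda)\qquad\text{for all }\lambda\ge0 .\tag{7}$$
Indeed, (4) and (1) then give $U_\Pi(c)\le\min_\lambda\{\kappa\lambda c+eg(\lambda)\}=eL(c/(e-1))$.

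*Reduction to an average.* Each inequality in (7) defines a closed subset of the compact set $X$. So it is enough to satisfy (7) for finitely many values $\lambda_1<\dots<\lambda_k$. The function $\Gamma_\Pi(\lambda)$ is linear in $\Pi$. By the minimax theorem, it is therefore enough to find, for each probability vector $\nu$, a cover with
$$\sum_i\nu_i\,\Gamma_\Pi(\kappa\lambda_i)\le e\sum_i\nu_i\,g(\lambda_i).\tag{8}$$
Such a cover can then be truncated to lie in $X$.

Let $\Lambda$ be a nondecreasing step function on $(0,1]$ that equals $\lambda_i$ on an interval of length $\nu_i$. Define
$$H_j=\int_0^1(1-\kappa s_j\Lambda(u))^+du .$$
Since $H_j$ is nonincreasing in $s_j$, the left side of (8) equals $\sum_K\Pi_K\max_{j\in K}H_j$.

*Construction.* Fix an optimal solution of (2) for each $\lambda_i$, and let $y(u)$ be the one for $\Lambda(u)$. Let $A(u)=\{j:0<H_j\le eu\}$. For $J\in\mathcal C$ put
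$$\Pi_J=\int_0^1\ \sum_{K:\,K\cap A(u)=J}y_K(u)\ \frac{du}u .$$
The integral is finite because $A(u)$ is empty for small $u$. In addition, give weight $p_j$ to the singleton $\{j\}$ whenever $H_j=0$.

*Feasibility.* An item with $H_j>0$ belongs to $A(u)$ exactly when $u\ge H_j/e$. By (2) and Lemma 5, applied to $a=s_j\Lambda$,
$$\sum_{J\ni j}\Pi_J\ \ge\ p_j\int_{H_j/e}^1(1-s_j\Lambda(u))^+\frac{du}u\ \ge\ p_j .$$
So $\Pi$ is a cover.

*Cost.* The added singletons contribute nothing to (8). Every item of $A(u)$ has $H_j\le eu$. Consequently,
$$\sum_J\Pi_J\max_{j\in J}H_j\ \le\ \int_0^1eu\,g(\Lambda(u))\,\frac{du}u=e\sum_i\nu_i\,g(\lambda_i).$$
This proves (8). □

#### Proof of Theorem 4

Choose an integer $d\ge2$ such that $q=1+1/d$ satisfies $q^d>\rho$, and let $m$ be a large integer. For $1\le i,k\le m$ define
$$t_k=d^mq^k,\qquad h_i=d^{1-m}q^{1-d-i}.$$
The numbers $t_k$ are integers. Bernoulli's inequality $q^a\ge1+a/d$ holds for every integer $a$, so
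$$t_kh_i=d\,q^{k-i+1-d}\ \ge\ (k-i+1)^+ .\tag{9}$$

*The instance.* Put $T=mt_m$ and $n=mT$. The items are the pairs $(\ell,\tau)$ with $1\le\ell\le m$ and $1\le\tau\le T$. Item $(\ell,\tau)$ has *level* $\ell$, profit 1 and weight $n^\ell$. We give it a start vector $b$ and a finish vector $f$ in $\mathbb R^m$:
$$b_i(\ell,\tau)=\tau h_i+(\ell-i)^+,\qquad f_i(\ell,\tau)=\tau h_i+(\ell-i+1)^+ .$$
Thus $f_i-b_i$ equals 1 for $i\le\ell$ and 0 for $i>\ell$.

Write $v\prec v'$ if $f(v)\le b(v')$ in every coordinate. This relation is transitive because $b\le f$, and irreflexive because $b_1<f_1$. Let $G$ be its comparability graph, whose cliques are the chains. Let $V_k$ be the set of items of level at most $k$, and let $c_k$ be the total weight of $V_k$.

*The LP bound is small.* We have $(\ell,\tau)\prec(\ell+1,\tau)$, since $f(\ell,\tau)=b(\ell+1,\tau)$. By (9), we also have $(k,\tau)\prec(1,\tau+t_k)$ whenever both items exist. So the items of $V_k$ with a given residue of $\tau$ modulo $t_k$ form a chain, and $V_k$ is a union of $t_k$ cliques. Every item outside $V_k$ weighs at least $n^{k+1}\ge c_k$. Hence
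$$L(c_k)\le t_k+1\le(1+d^{-m})\,t_k .\tag{10}$$

*Cliques contain few items of high level.* Along a chain, each item of level at least $k$ raises coordinate $k$ by 1. This coordinate never decreases and stays in $[0,Th_k+m]$. A clique therefore contains at most $Th_k+m$ items of level at least $k$.

*Every decomposition is large for some capacity.* Fix a decomposition. Let $\mu_{rk}=\max\{p_{rj}:j\in K_r\cap V_k\}$, where the maximum of the empty set is 0 and $V_0=\emptyset$. Let $M_k=\sum_r\mu_{rk}$. All pieces of the items of $V_k$ together weigh at most $c_k$, so $D(c_k)\ge M_k$.

If $j\in K_r$ has level $\ell$, then $p_{rj}\le\sum_{k\le\ell}(\mu_{rk}-\mu_{r,k-1})$. Summing over $j$ and $r$ gives
$$mT\le\sum_{k=1}^m(M_k-M_{k-1})(Th_k+m).$$
We divide by $T$ and sum by parts:
$$m\le\sum_{k=1}^{m-1}M_k(h_k-h_{k+1})+M_m\Big(h_m+\frac1{t_m}\Big).\tag{11}$$

Suppose that $D(c_k)\le\rho L(c_k)$ for all $k$. Then $M_k\le\rho(1+d^{-m})t_k$ by (10). Since $t_k(h_k-h_{k+1})=q^{-d}$ and $t_mh_m\le d$, inequality (11) yields
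$$m\le\rho\,(1+d^{-m})\,(mq^{-d}+d+1).$$
As $\rho q^{-d}<1$, this fails for all sufficiently large $m$, independently of the decomposition. □

At capacity $c_k$ the proof selects only pieces of items in $V_k$. Discarding the items heavier than the capacity therefore does not avoid the lower bound.

### 2.3 Relations with other bounds

Two simple observations complete Table 1. The first shows that the loss in Theorem 2 is due to the charging rule.

**Proposition 6.** *For each given $c$, some clique decomposition satisfies $D(c)\le L(c)$.*

*Proof.* Let $\lambda$ and $y$ attain (1) and (2). In each clique $K$, give every item the piece $(y_K,0)$. Add a singleton with piece $(\lambda w_j,w_j)$ for each $j$. Then $D(c)\le g(\lambda)+\lambda c$. □

The second uses the familiar harmonic example from weighted coloring. It shows that partitions have no constant guarantee, even when the multiple-choice problem is solved exactly.

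**Proposition 7.** *Let $\mathcal C$ contain all cliques. There are instances with $z^*=L(c)=B(c)=1$ on which every partition into cliques has $D(c)=\Omega(\log n)$.*

*Proof.* Take the complete multipartite graph with parts of sizes $1,\dots,m$. Give profit $1/k$ to the items in the part of size $k$, use unit weights, and let $c=m$. Then $z^*=1$. Weight $1/m!$ on each maximal clique gives a cover of total weight 1, so $L(c)=B(c)=1$.

In a partition, the items of the part of size $k$ lie in $k$ different cliques. So at least $k$ cliques contain an item of profit at least $1/k$. Hence $D(c)\ge\sum_{k\le m}1/k$. □

On perfect graphs we can also compare with the integer optimum. Here $B$ and $L$ have the same worst case.

**Proposition 8.** *If $G$ is perfect, $\mathcal C$ contains all cliques and $w_j\le c$ for all $j$, then $B(c)\le3z^*$. The factor 3 is best possible, even for $L(c)$ on stars.*

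*Proof.* Let $\lambda=2z^*/c$ and $A=\{j:\lambda s_j<1\}$. A stable subset of $A$ of weight greater than $c$ would contain a subset with weight in $[c/2,c]$. The profit of this subset would exceed $z^*$, which is impossible. So every stable subset of $A$ is feasible and has profit at most $z^*$.

In a perfect graph, the minimum weight of a cover equals the maximum profit of a stable set [9, Chapter 9]. We can thus cover $A$ with total weight at most $z^*$, and the other items with singletons. By (4), $B(c)\le\lambda c+z^*=3z^*$.

For tightness, take a star with unit profits, a center of weight 1, $N$ leaves of weight $N$, and $c=2N-1$. Then $z^*=1$. Assigning $2/(N+1)$ to each leaf and $1-2/(N+1)$ to the center gives $L(c)\ge3-4/(N+1)$. □

## 3 Algorithmic consequences

### 3.1 Computing the covers

**Proposition 9.** *Let the data be rational. Suppose that $\mathcal C$ consists of the nonempty subsets of explicitly listed cliques, or that $G$ is perfect and $\mathcal C$ contains all cliques. Then $B(c)$ can be computed in polynomial time. For any rational $\rho>e$, so can a cover with $U_\Pi(c)\le\rho L(c)$ for all $c$.*

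*Proof.* Let $v^i=\sum_{K:\min K=i}\Pi_K\chi^K$, where $\chi^K$ is the incidence vector of $K$. The vector $v^i$ ranges over the cone generated by the members of $\mathcal C$ with smallest item $i$. The covering condition is $\sum_iv^i\ge p$, and $P_i=\sum_{k\le i}v^k_k$. By (4) and (5), $B(c)$ is the minimum of $n+1$ linear programs in these variables.

Let $R_i=\sum_{k\le i}s_kv^k_k$. The function $U_\Pi$ interpolates linearly between $(0,0)$ and the points $(R_i,P_i)$, and is constant afterwards. Since $L$ is concave and nondecreasing, $U_\Pi\le\rho L$ holds if and only if there are $x^1,\dots,x^n\in Q$ with
$$wx^i\le R_i,\qquad P_i\le\rho\,px^i\qquad(i=1,\dots,n).$$
This linear system is feasible by Theorem 3.

Under either hypothesis, a maximum weight member of $\mathcal C$ with a prescribed smallest item can be found in polynomial time (for perfect graphs, see [9, Chapter 9]). By the equivalence of optimization and separation [9, Chapter 6], we can separate over $Q$ and over the cones, solve the programs, and decompose each $v^i$ into cliques, all in polynomial time. □

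### 3.2 The greedy procedure

The heuristic of [1] maintains residual profits. It takes the first item with positive residual profit and extends it to a maximal clique among such items. The clique receives the smallest residual profit of its members as its weight, and this amount is subtracted from each member. Run to completion, the heuristic produces a cover $\Pi$ that is independent of $c$. The bound ${}_{cap}CC$ of [1] is $U_\Pi(c)$.

From now on $\mathcal C$ contains all cliques, and we assume that each clique is extended by scanning the items in index order.

**Proposition 10.** *If $G$ is a cograph (it has no induced path on four vertices), then ${}_{cap}CC=B(c)$ for every $c$. Thus $\kappa_\omega$ is the exact worst-case ratio of ${}_{cap}CC$ to $L(c)$ on cographs with clique number $\omega$.*

*Proof.* Fix $i$, and let $R$ be the set of items in $\{1,\dots,i\}$ with positive residual profit. While $R\ne\emptyset$, the chosen clique meets $R$ in a maximal clique of $G[R]$. In a cograph, every maximal clique meets every maximal stable set [5]. So the maximum residual profit of a stable subset of $\{1,\dots,i\}$ falls by exactly the weight of the chosen clique.

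It follows that $P_i(\Pi)$ equals the maximum profit of a stable subset of $\{1,\dots,i\}$. No cover has a smaller $P_i$. By (5), the greedy cover minimizes $\Gamma_\Pi(\lambda)$ for every $\lambda$. The last claim holds because the tight instances of Theorem 2 are cographs. □

The standard bad example for greedy coloring shows that some restriction on $G$ is needed. Join two cliques of size $n/2$ by a perfect matching and number matched items consecutively. With unit profits, unit weights and $c=n/2$, we get ${}_{cap}CC=n/2$, whereas $B(c)\le2$.

### 3.3 Size of the Branch-and-Bound tree

A node of the algorithm of [1] has a packed set $S$ and a set of free items. Unless the node is fathomed by the cover bound, its free items $i$ are scanned in order. For each of them a child is created that packs $i$ and discards the earlier free items and the neighbors of $i$. The scan stops when $p(S)+KP(\{i,\dots,n\},c-w(S))$ does not exceed the incumbent value. Here $KP$ is the knapsack optimum with conflicts ignored.

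The algorithm is reported in [1] to be less effective on very sparse graphs. The loss in Theorem 2 is enough to cause such behavior.

**Proposition 11.** *There are instances in which $G$ is a perfect matching and $L(c)=z^*$, but the algorithm generates at least $2^{n/24}$ nodes. This holds even if it uses optimal covers at every node and starts with an optimal incumbent.*

*Proof.* Let $N=12t$, $n=2N$ and $c=2N$. For $i\le N$, item $i$ has $(p,w)=(2,1)$ and conflicts with item $N+i$, which has $(p,w)=(4,3)$. Taking $\lambda=1$ in (1) gives $L(c)\le3N$. Packing $N/2$ compatible items of each type attains this value.

Consider a node with $S\subseteq\{1,\dots,t\}$. The last $N-t$ pairs are free, and the residual capacity is at least $2N-t\ge2(N-t)$. By (5), each free pair contributes at least
$$2(1-\lambda/2)^++2(1-3\lambda/4)^+\ \ge\ 2(1-\lambda/2)+\tfrac43(1-3\lambda/4)=\tfrac{10}3-2\lambda$$
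to $\Gamma_\Pi(\lambda)$. The bound is thus at least $10(N-t)/3>3N$, and the node is not fathomed.

For $i\le t$, the knapsack in the stopping test can pack items $t+1,\dots,N$ and $N/3$ items of the second type. Their profit is $19N/6>3N$, so the scan does not stop at $i$. By induction, every subset of $\{1,\dots,t\}$ occurs as the set $S$ of a node. □

A small change removes the gap on these instances. Maintain residual weights as well as residual profits, and give each clique a load equal to its weight times the smallest *residual* weight-over-profit ratio of its members. Then subtract this load from the residual weight of each member. Residual weights stay nonnegative, so the result is a clique decomposition, and the fractional knapsack over its cliques is a valid bound. In Proposition 11, each pair yields cliques with (weight, load) equal to $(2,1)$ and $(2,2)$, and the root bound becomes $3N=z^*$. We have not tested this variant computationally.

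## 4 Conclusion

With optimally chosen covers, the capacitated clique cover bound is within a constant factor of the clique LP bound on every graph. The exact constant is $e/(e-1)$ for a given capacity, and $e$ when one cover must serve all capacities. In the second setting, no other way of splitting profits and weights among cliques has a better worst case.

Our lower bound for all capacities uses large cliques. The best constant for bounded $\omega$, or for interval conflict graphs, remains to be determined.
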